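\documentclass[aps,physrev,onecolumn,10pt,amsmath,amssymb,nofootinbib]{revtex4-2}
\usepackage{amsthm,mathtools,booktabs,hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\ii}{\mathrm i}

\begin{document}

\title{Superlinear Sequential Capacity of Quantum Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Is the response capacity of a short quantum process linear in the dimension
$r$ of its memory? At fixed visible dimension $d$ and probability gap, $K$
transitions with classical memory have sequential capacity $O(Kr\log(2Kr))$.
We show that quantum memory obeys no bound $K^ar^{1+o(1)}$, for any constant
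$a$. Every Boolean function of $k$ bits is computed without error by a process
that reads the bits twice and keeps at most $k-\sqrt{2k}+4$ qubits between
transitions. Thus $O(\log r)$ transitions give capacity
$\Omega(r\,2^{\sqrt{2\log_2r}})$ with classical testers. The ratio of capacity
to $r$ first outgrows every power of $\log r$ at duration
$(\frac12+o(1))\log_dr$. With quantum testers and duration $r^\kappa$, for
fixed $0<\kappa\leq1/3$, the capacity is at least
$r^{1-\kappa+h_2(\kappa)-o(1)}$, where $h_2$ is the binary entropy. For
$r=K^2$ and gap at most $1/2$, we raise the known lower exponent of $K$ from
$4$ to $2+\log_25>4.32$. Matching upper bounds remain open.
\end{abstract}
\maketitle

\section{Introduction}

A classical device with $r$ internal states can use those states as the
addresses of a table. Each transition then supplies about $r\log r$ bits that
an experiment can look up. A transition on an $r$-dimensional quantum memory
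has at least $r^2$ parameters, but a typical matrix entry is too small to be
seen in a short experiment. We ask how many of these parameters can be turned
into independent responses.

Wang~\cite{wang} measures the responses of a process class by its sequential
fat-shattering dimension~\cite{rst}. We write $C_\gamma(K;d,r)$ for this
capacity at probability gap $\gamma$, with $K$ transitions, visible dimension
$d$ and memory dimension $r$. Ref.~\cite{wang} determines its order when $d$
and $r$ are fixed, and leaves the joint dependence on $K$ and $r$ open.
For fixed $d$ and $\gamma\leq1/16$, and $K$ above a constant multiple of
$\log r$, its bounds give
\begin{equation}
 \widetilde\Omega\bigl(Kr\min\{K,\sqrt r\}\bigr)
 \leq C_\gamma(K;d,r)\leq\widetilde O\bigl(K^{3/2}r^2\bigr),
 \label{eq:known}
\end{equation}
where tildes hide logarithmic factors.

For $K\leq\sqrt r$ the lower bound is $K^2r$, and there is a natural reason to
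expect it to be sharp. Amplitude amplification over $K$ steps detects entries
of size $1/K$, and a unitary column has at most $K^2$ such entries. This
suggests $K^2$ bits for each of $r$ columns. Quantum states give a familiar
precedent, since the number of bits available by random access is far below
their parameter count~\cite{nayak,online}. We show that the expectation is
false, even when $K^2$ is replaced by an arbitrary polynomial.

Our first construction is a quantum branching program~\cite{agk} with general
channels as its steps. Sauerhoff and Sieling study related programs with
intermediate measurements~\cite{ss}. The construction postpones Pauli
corrections by commuting them through diagonal gates, as in one-bit
teleportation~\cite{zlc}. Its design was prompted by the recent solution of the
unitary synthesis problem~\cite{openai}, whose recursion also combines a single
expensive operation with cheaper encoders. That work simulates a unitary by a
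large Boolean table. Here a large Boolean table is simulated by channels of
smaller dimension.

The other constructions encode unitaries so that they can be recovered one
after another. One uses two of the three factors in a block-$ZXZ$
decomposition~\cite{zxz}. The other is a noncommutative form of Plotkin's
construction~\cite{plotkin}, read by successive cancellation~\cite{arikan}
through disjoint checks~\cite{reed}. The signs stored in it come from a variant
of the column family of Ref.~\cite{wang}.

\subsection{Main results}

Every function $F:\{0,1\}^k\to\{0,1\}$ can be evaluated exactly in two passes
over its input with at most $k-\sqrt{2k}+4$ qubits of memory. As in
Ref.~\cite{wang}, transitions are arbitrary channels, and only the register
carried between them is counted. It follows that
\[
 C_\gamma(K;d,r)\geq\frac r{64}\,2^{\sqrt{2\log_2r}}
 \qquad(r\geq8,\ K\geq4\log_2r)
\]
for every $d\geq2$ and $0<\gamma\leq1$ (Theorem~\ref{thm:log}). Both quantum
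memory and the second pass are needed. Some functions require $k-O(\log k)$
classical bits with polynomially many passes, and some require $k-O(\log k)$
qubits with one pass.

This gain begins almost as early as it can. For fixed $d$ and $\gamma$, the
ratio $C_\gamma/r$ is polylogarithmic in $r$ up to duration
$\frac12\log_dr+O(\log\log r)$, by the causal upper bound of Ref.~\cite{wang}.
We show that it exceeds every power of $\log r$ at duration
$\frac12\log_dr+\omega((\log\log r)^2)$ (Corollary~\ref{cor:onset}).

At polynomial duration the gain is a power of $r$ (Theorem~\ref{thm:poly}).
For fixed $0<\kappa\leq1/3$ and every gap,
\[
 C_\gamma(\lfloor r^\kappa\rfloor;d,r)\geq r^{1-\kappa+h_2(\kappa)-o(1)}.
\]
Since $h_2(\kappa)/\kappa$ is unbounded near zero, no estimate
$C_\gamma\leq K^ar^{1+o(1)}$ holds. For $\gamma\leq1/2$ and
$r^{1/9}\leq K\leq r^{3/5}$ we also obtain
$C_\gamma=\widetilde\Omega(K^2r^{\log_2\sqrt5})$, where $\log_2\sqrt5>1.16$.

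Appendix~\ref{app:two} constructs the two-pass process.
Appendix~\ref{app:upper} proves the two comparison bounds, and
Appendix~\ref{app:poly} treats polynomial duration.

\section{Model and earlier bounds}
\label{sec:model}

We use the model of Ref.~\cite{wang}. A process in $\mathcal P_{d,r}(K)$ is
given by a state on $B_0M_0$ and channels
$\Phi_t:A_tM_{t-1}\to B_tM_t$ for $1\leq t\leq K$. The visible systems
$A_t,B_t$ have dimension $d\geq2$, and $\dim M_t\leq r$. A tester receives the
systems $B_t$ and supplies the systems $A_t$ in temporal order. It has
unrestricted finite workspace, uses no postselection, and finally accepts or
rejects. The probability that tester $E$ accepts process $P$ is $f_P(E)$.

\begin{definition}[Sequential capacity]
A class \emph{$\gamma$-shatters} a binary tree of depth $L$, with a tester
$E_u$ and a threshold $s_u$ at each node $u$, if for every
$x\in\{0,1\}^L$ some member $P_x$ satisfies
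\[
 (2x_j-1)\bigl[f_{P_x}(E_{x_{<j}})-s_{x_{<j}}\bigr]\geq\gamma/2
 \qquad(1\leq j\leq L).
\]
The largest such depth is $\operatorname{sfat}_\gamma$ of the class, and
$C_\gamma(K;d,r)=\operatorname{sfat}_\gamma\mathcal P_{d,r}(K)$.
\end{definition}

Capacity is nondecreasing in $K,d,r$ and nonincreasing in $\gamma$, so lower
bounds may be proved for $d=2$. Independent processes can be run consecutively,
with one transition between them to reset the memory. Concatenating their trees
gives
\begin{equation}
 C_\gamma(K;d,r)\geq\lfloor K/(T+1)\rfloor\,C_\gamma(T;d,r).
 \label{eq:concat}
\end{equation}

We use four results from Appendices B, G and I of Ref.~\cite{wang}.
\begin{enumerate}
\item[(W1)] \emph{Addressing.} For positive integers $A,R,T$,
$C_\gamma(T+\lceil\log_{d^2}A\rceil;d,AR)\geq A\,C_\gamma(T;d,R)$.
\item[(W2)] \emph{Causal upper bound.}
$C_\gamma(K;d,r)\leq4d^{2K+1}\gamma^{-2}\ln(4/\gamma)$ for every $r$.
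\item[(W3)] \emph{Mixtures.} Suppose every response function of a class is
uniformly within $\gamma/4$ of a convex combination of $D$ fixed
$[0,1]$-valued functions. Then
$\operatorname{sfat}_\gamma\leq\log_2D/[1-h_2(1/2-\gamma/4)]$.
\item[(W4)] \emph{Streaming.} If $n\geq2$ is a power of two, a process with
memory $n$ can apply any fixed unitary to an $n$-dimensional register of the
tester in $2\log_2n$ qubit transitions, ending with its memory reset.
\end{enumerate}

\section{Logarithmic duration and the two-pass mechanism}
\label{sec:log}

\begin{theorem}[Tables larger than the memory]
\label{thm:log}
Let $g,k\geq1$ be integers with $g(g+1)/2\leq k$. For every
$F:\{0,1\}^k\to\{0,1\}$ there is a process in
$\mathcal P_{2,2^{k-g+2}}(2k)$ with the following property. If its inputs are
the basis states $z_1,\ldots,z_k,z_1,\ldots,z_k$, its last output is $F(z)$
with certainty. Consequently, for $d\geq2$, $r\geq8$ and $0<\gamma\leq1$,
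\begin{equation}
 C_\gamma(K;d,r)\geq
 \left\lfloor\frac K{4\log_2r}\right\rfloor\frac r{64}\,2^{\sqrt{2\log_2r}}.
 \label{eq:log}
\end{equation}
\end{theorem}
\begin{proof}
Appendix~\ref{app:two} builds the process and derives Eq.~\eqref{eq:log}.
\end{proof}

The largest permitted $g$ exceeds $\sqrt{2k}-3/2$, which gives the qubit count
quoted above. The testers only send classical strings and read one bit, and
they do not depend on earlier responses.

To see the mechanism, take a sign table with addresses $(t,x)$, where $t$ is one
bit. Let $V_0$ be diagonal in the computational basis with the signs for $t=0$,
and let $V_1$ be diagonal in the Hadamard basis with the signs for $t=1$.
The product $V_1V_0$ serves both halves of the table, provided that the unwanted
factor is compensated. Once that has been done, the process can forget $t$.

The compensation does not require $x$. For $t=0$ it consists of preparing
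$V_1\ket x$, and $V_1\ket x=X^xV_1\ket0$. The process therefore prepares
$V_1\ket0$ first and applies the bit flips when $x$ is presented. The space that
$x$ would have occupied is meanwhile free for other address bits. The same step
works when the table entries are unitaries, so it can be iterated. Step $l$
saves one bit and needs a block $x$ of $g-l$ bits, which explains the square
root in the theorem.

\begin{corollary}[Onset of superlinear capacity]
\label{cor:onset}
Let $K=\lceil\frac12\log_dr\rceil+\Delta$ for an integer
$2\leq\Delta\leq\log_2r$. Then
\begin{equation}
 2^{\sqrt\Delta-5}\leq\frac{C_\gamma(K;d,r)}r
 \leq\frac{4d^{2\Delta+3}\ln(4/\gamma)}{\gamma^2}.
\end{equation}
\end{corollary}
\begin{proof}
The upper bound is (W2). For the lower bound, take the largest $g$ with
$g(g+1)\leq\Delta$, so that $g>\sqrt\Delta-3/2$. Put $k=g(g+1)/2$ and
$R=2^{k-g+2}$. Then $R\leq2\sqrt r\leq r$, and Theorem~\ref{thm:log} gives
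$C_\gamma(\Delta;d,R)\geq2^k$. By (W1) with $A=\lfloor r/R\rfloor\geq r/(2R)$,
the capacity is at least $A2^k\geq r2^{g-3}$.
\end{proof}

\section{Classical memory, one pass, and prediction}
\label{sec:compare}

Let $\mathcal M_{d,r}(K)$ consist of the processes in $\mathcal P_{d,r}(K)$
whose transitions begin by measuring the incoming memory in a fixed basis.
Their visible systems and their testers remain quantum. This class contains the
fully measured processes of Ref.~\cite{wang}.

\begin{proposition}[Classical memory]
\label{prop:classical}
For fixed $d$ and $\gamma$,
$\operatorname{sfat}_\gamma\mathcal M_{d,r}(K)=O_{d,\gamma}(Kr\log(2Kr))$.
\end{proposition}

In particular, a classical memory that supports all tables on $k$ bits with
$K=\operatorname{poly}(k)$ has at least $k-O(\log k)$ bits. Quantum memory
has the same limitation if a classical address is presented only once.

\begin{proposition}[One pass]
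\label{prop:onepass}
Fix $0<\gamma\leq1$. For every sufficiently large $k$ there is a function
$F:\{0,1\}^k\to\{0,1\}$ with the following property. Suppose a process in
$\mathcal P_{2,r}(k)$ receives the basis states $z_1,\ldots,z_k$, and for every
$z$ its last output equals $F(z)$ with probability at least $(1+\gamma)/2$.
Then $r=\Omega_\gamma(2^k/k)$.
\end{proposition}

Both propositions are proved in Appendix~\ref{app:upper}.

\paragraph*{Prediction.}
Choose $F$ uniformly at random in Theorem~\ref{thm:log}, and ask a learner to
predict the responses at distinct addresses from earlier responses alone.
Each new response is an independent fair bit. In $N$ rounds, the expected number
of errors exceeding any fixed $\varepsilon<1/2$ is therefore at least
$\frac12\min\{N,2^k\}$. Hence no learner for processes of logarithmic duration
has a mistake bound $r\operatorname{polylog}r$, even with exact feedback and
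classical experiments.

\section{Polynomial duration}
\label{sec:poly}

Put $\beta=\log_2\sqrt5=1.1609\ldots$.

\begin{theorem}[A power of the memory dimension]
\label{thm:poly}
Let $d\geq2$.
\begin{enumerate}
\item[(a)] For fixed $0<\kappa\leq1/3$ and every $0<\gamma\leq1$, as
$r\to\infty$,
\begin{equation}
 C_\gamma(\lfloor r^\kappa\rfloor;d,r)\geq r^{1-\kappa+h_2(\kappa)-o(1)}.
 \label{eq:polya}
\end{equation}
\item[(b)] There are absolute constants $c,r_0>0$ such that, for $r\geq r_0$,
$K\geq r^{1/9}$ and $0<\gamma\leq1/2$,
\begin{equation}
 C_\gamma(K;d,r)\geq
 \frac{c\,K\,r^\beta\min\{K,r^{3/5}\}}{(\log_2r)^{15}}.
 \label{eq:polyb}
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
Appendix~\ref{app:poly} obtains (a) from Proposition~\ref{prop:space}, and (b)
by combining it with Proposition~\ref{prop:time}.
\end{proof}

Given any $a$, choose $\kappa$ so small that $h_2(\kappa)>(a+1)\kappa$.
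Along $K=\lfloor r^\kappa\rfloor$, Eq.~\eqref{eq:polya} then exceeds $K^ar$ by a
fixed power of $r$. This excludes every bound $K^ar^{1+o(1)}$. At $r=K^2$,
Eq.~\eqref{eq:polyb} gives $\widetilde\Omega(K^{2+\log_25})$.
Table~\ref{tab:regimes} collects the comparisons.

Here the tester uses what earlier levels of the tree have revealed. Three
unitaries of dimension $n$ fit into one of dimension $2n$. The first is
recovered with two calls. When it has been identified, the tester removes it,
and each of the others costs one call. A similar encoding across time slots
makes many unitaries available with many parallel calls each, and those calls
amplify small matrix entries.

\begin{table}[ht]
\caption{Lower bounds on capacity for fixed $d$ and $\gamma\leq1/16$.
Powers of $\log r$ and $o(1)$ terms in exponents are omitted.}
\label{tab:regimes}
\centering
\begin{tabular}{lll}
\toprule
Duration & Ref.~\cite{wang} & This paper\\
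\midrule
$K=\lceil4\log_2r\rceil$ & $r$ & $r\,2^{\sqrt{2\log_2r}}$\\
$K=r^\kappa$, $0<\kappa\leq1/9$ & $r^{1+2\kappa}$ & $r^{1-\kappa+h_2(\kappa)}$\\
$r^{1/9}\leq K\leq r^{1/2}$ & $K^2r$ & $K^2r^{1.16}$\\
$r=K^2$ & $K^4$ & $K^{4.32}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion}

The dimension of a quantum memory does not act as a count of table addresses.
Two readings of a classical address already give access to more entries than
the memory has dimensions, by a factor larger than any power of $\log r$.

We have not determined the joint order of $C_\gamma(K;d,r)$. At $r=K^2$ the
exponent lies between $4.32$ and the value $11/2$ in Eq.~\eqref{eq:known}. We do
not know whether polylogarithmic duration permits capacity $r^{1+c}$ for some
$c>0$, or whether the saving of order $\sqrt k$ is optimal for two passes. The
least memory that saturates (W2) also remains open. The transitions constructed
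here depend on whole tables, and we make no claim about their gate cost or their
internal workspace.

\appendix

\section{Exact tables in two passes}
\label{app:two}

This appendix proves Theorem~\ref{thm:log}. Put $w=k-g$. Since
$w\geq g(g-1)/2$, there are integers
\begin{equation}
 \mu_l\geq g-l\quad(1\leq l\leq g),\qquad \mu_1+\cdots+\mu_g=w.
 \label{eq:mu}
\end{equation}
Split an address as $z=(t_1,x_1,\ldots,t_g,x_g)$, with $t_l\in\{0,1\}$ and
$x_l\in\{0,1\}^{\mu_l}$. Write $z_{>l}=(t_{l+1},x_{l+1},\ldots,t_g,x_g)$, which
is empty for $l\geq g$.

Let $D_l$ be a register of $\mu_l$ qubits, and set $\mathcal H_0=\mathbb C$ and
$\mathcal H_l=\mathcal H_{l-1}\otimes D_l$. On $D_l$ let $\ket x_0$ be the
computational basis and $\ket x_1=H^{\otimes\mu_l}\ket x_0$ the Hadamard basis.
Define the Pauli strings $P_0(x)=X^x$ and $P_1(x)=Z^x$. Then
\begin{equation}
 P_t(x)\ket0_t=\ket x_t,\qquad
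 P_t(x)\text{ is diagonal in the basis }\{\ket y_{1-t}\}_y.
 \label{eq:pauli}
\end{equation}

\subsection{Merging the table}

For each value $\alpha$ of $z_{>l}$ we define a unitary $U_l(\alpha)$ on
$\mathcal H_l$. Start with $U_0(z)=(-1)^{F(z)}$, and for $1\leq l\leq g$ put
\begin{equation}
 V_{l,t}(\alpha)=\sum_xU_{l-1}(t,x,\alpha)\otimes\ket x_t\bra x_t,
 \qquad U_l(\alpha)=V_{l,1}(\alpha)V_{l,0}(\alpha).
 \label{eq:merge}
\end{equation}
The last unitary $U_g$ depends on $F$ but not on the address.
With one control qubit, define unitaries on $\mathbb C^2\otimes\mathcal H_l$ by
\begin{equation}
\begin{aligned}
 G_{l,0}(\alpha)&=\ket0\bra0\otimes V_{l,1}(\alpha)+\ket1\bra1\otimes I,\\
 G_{l,1}(\alpha)&=\ket0\bra0\otimes I+\ket1\bra1\otimes V_{l,0}(\alpha)^\dagger.
\end{aligned}
\end{equation}
For a fixed address $z$, let $\Psi_0=\ket+$ and
\begin{equation}
 \Psi_l=P_{t_l}(x_l)\,G_{l,t_l}(z_{>l})
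        \bigl(\Psi_{l-1}\otimes\ket0_{t_l}\bigr),
 \label{eq:step}
\end{equation}
where the Pauli string acts on $D_l$.

\begin{lemma}[Sign invariant]
\label{lem:invariant}
For $0\leq l\leq g$ there are unit vectors $a_l,b_l\in\mathcal H_l$ with
\begin{equation}
 \Psi_l=\frac{\ket0\otimes a_l+\ket1\otimes b_l}{\sqrt2},\qquad
 U_l(z_{>l})\,b_l=(-1)^{F(z)}a_l.
 \label{eq:invariant}
\end{equation}
\end{lemma}

\begin{proof}
For $l=0$ take $a_0=b_0=1$. For the induction step, abbreviate
$\epsilon=(-1)^{F(z)}$, $t=t_l$, $\phi=\ket{x_l}_t$ and $V_s=V_{l,s}(z_{>l})$.
By Eq.~\eqref{eq:pauli}, $P_t(x_l)$ commutes with $V_{1-t}$ and hence with
$G_{l,t}(z_{>l})$. Therefore
$\Psi_l=G_{l,t}(z_{>l})(\Psi_{l-1}\otimes\phi)$.
Equation~\eqref{eq:merge} and the induction hypothesis give
\[
 V_t(b_{l-1}\otimes\phi)=\epsilon\,a_{l-1}\otimes\phi.
\]
If $t=0$, then $a_l=V_1(a_{l-1}\otimes\phi)$ and $b_l=b_{l-1}\otimes\phi$.
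If $t=1$, then $a_l=a_{l-1}\otimes\phi$ and
$b_l=V_0^\dagger(b_{l-1}\otimes\phi)$. In both cases $V_1V_0b_l=\epsilon a_l$.
\end{proof}

\subsection{Transitions and memory}

The process begins with the control qubit in $\ket+$. It measures every visible
input in the computational basis, and all its outputs except the last are
$\ket0$. During the first pass it records $z_{>1}$ and ignores $(t_1,x_1)$.
On reaching block $l$ of the second pass, it holds $\Psi_{l-1}$ and a classical
copy of $z_{>l}$. It treats that block as follows.
\begin{enumerate}
\item On input $t_l$, one transition measures the stored string $z_{>l}$,
appends $\ket0_{t_l}$ and applies $G_{l,t_l}(z_{>l})$. The same transition
discards all classical records except $t_l$ and $z_{>l+1}$.
\item On each input bit of $x_l$ equal to one, the process applies $X$ (if
$t_l=0$) or $Z$ (if $t_l=1$) to the corresponding qubit of $D_l$. It does not
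record these bits.
\end{enumerate}
Each transition consists of measurements, a conditional isometry and a partial
trace, so it is a channel on its whole input space. When the input is $z$
repeated twice, all these measurements have deterministic outcomes, and the
quantum register after block $l$ is exactly $\Psi_l$.

The last transition also applies $U_g$ conditionally on control value one. By
Lemma~\ref{lem:invariant}, the result is
$(\ket0+(-1)^{F(z)}\ket1)\otimes a_g/\sqrt2$. Measuring the control in the
Hadamard basis gives $F(z)$, which the process outputs.

After any transition of block $l<g$, the memory consists of the control, the
registers $D_1,\ldots,D_l$, the bit $t_l$ and the string $z_{>l+1}$. Its size in
qubits, classical records included, is
\[
 2+\sum_{j\leq l}\mu_j+\sum_{j>l+1}(\mu_j+1)
 =w+2-\mu_{l+1}+(g-l-1)\leq w+2
\]
by Eq.~\eqref{eq:mu}. The case $l=0$ of this expression bounds the first pass,
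and block $g$ uses $w+2$ qubits. This proves the first assertion of the theorem.

\subsection{The capacity bound}

List the $2^k$ addresses in any order. At level $j$ of a tree, send the $j$th
address twice and accept on output one, with threshold $1/2$. A path specifies a
function $F$, whose process realizes that path. Hence
$C_1(2k;2,2^{k-g+2})\geq2^k$.

Given $r\geq8$, let $w=\lfloor\log_2r\rfloor-2$, let $g$ be largest with
$g(g-1)/2\leq w$, and put $k=w+g$. Then $\sqrt{2w}-1/2<g\leq w+1$, so
$2k+1\leq4\log_2r$. Also
\[
 k\geq\log_2r-3+\sqrt{2\log_2r}-\sqrt6-\tfrac12
  \geq\log_2r+\sqrt{2\log_2r}-6.
\]
Equation~\eqref{eq:concat} with $T=2k$ now gives Eq.~\eqref{eq:log}. \qed

\section{Bounds for classical memory and for one pass}
\label{app:upper}

\begin{proof}[Proof of Proposition~\ref{prop:classical}]
We may dephase every memory register when it is created, since it is next
measured or discarded. The initial state is then a mixture of states
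$\rho\otimes\ket u\bra u$. For each time $t$ and memory value $u$, the transition
is an instrument $(\Lambda_v)_{v\leq r}$ on the visible system, whose outcome $v$
is the new memory value.

An extreme instrument has at most $d^2$ nonzero components, by the usual
argument for measurements~\cite{davies}. Indeed, otherwise there is a nontrivial
real relation $\sum_vc_v\Lambda_v^*(I)=0$ among the nonzero components. For small
$\eta$ the instrument is then the midpoint of the distinct instruments
$((1\pm\eta c_v)\Lambda_v)_v$. Every instrument is thus a finite mixture of
instruments with at most $d^2$ outcomes.

Sample these components independently for all pairs $(t,u)$, and sample a
component of the initial state. Each averaged transition is the original one,
and responses are multilinear in the initial state and the transitions. The
process is therefore a mixture of processes built from such components.

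Put $\delta=\gamma/(2K+2)$. A support of $\min\{d^2,r\}$ outcomes can be chosen in
at most $r^{d^2}$ ways. The instruments on one support form a set of diamond-norm
diameter at most two in a real space of dimension at most $d^6$. By volume
comparison this set has a $\delta$-net of size at most $(1+4/\delta)^{d^6}$.
The same total count bounds a trace-norm net for the initial components.

Because $u$ is measured, rounding all instruments at time $t$ changes that
transition by at most $\delta$ in diamond norm. Rounding the initial state and all
transitions changes each response by at most $(K+1)\delta/2=\gamma/4$. The number
$D$ of rounded processes satisfies
\[
 \log_2D\leq(Kr+1)\bigl[d^2\log_2r+d^6\log_2(1+4/\delta)\bigr],
\]
and (W3) completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:onepass}]
Let $b=2^s$ be the least power of two with $b\geq16k/\gamma^4$, and assume $k>s$.
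Write $z=(a,y)$, where $y$ has $s$ bits and $a$ takes $J=2^k/b$ values. Put
$\epsilon_{ay}=(-1)^{F(a,y)}$. For random $F$ and $a\neq a'$, Hoeffding's
inequality shows that
\begin{equation}
 \frac1b\sum_y\epsilon_{ay}\epsilon_{a'y}\leq\frac{\gamma^2}2
 \label{eq:rows}
\end{equation}
fails with probability at most $e^{-2k}$. There are fewer than $4^k$ pairs, so
some $F$ satisfies Eq.~\eqref{eq:rows} for all of them.

Let $\rho_a$ be the memory state after prefix $a$. The remaining transitions on
input $y$ define a Hermitian contraction $O_y$ with
$\epsilon_{ay}\Tr(\rho_aO_y)\geq\gamma$. Set $\sigma=\sum_a\rho_a$ and take
inverses on its support. The square-root measurement~\cite{pgm} has effects
$E_a=\sigma^{-1/2}\rho_a\sigma^{-1/2}$. The numbers $p_{aa'}=\Tr(E_a\rho_{a'})$
are nonnegative and sum to $J$, and $\sum_ap_{aa}\leq\sum_a\Tr E_a\leq r$.

H\"older's inequality gives $\|\sigma^{1/4}O_y\sigma^{1/4}\|_2^2\leq J$.
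By Cauchy--Schwarz,
\[
 (\gamma J)^2
 \leq J\Bigl\|\sum_a\epsilon_{ay}\sigma^{-1/4}\rho_a\sigma^{-1/4}\Bigr\|_2^2
 =J\sum_{a,a'}\epsilon_{ay}\epsilon_{a'y}\,p_{aa'}.
\]
Averaging over $y$ and using Eq.~\eqref{eq:rows} yields
$\gamma^2J\leq r+\gamma^2J/2$. Thus $r\geq\gamma^22^k/(2b)$.
\end{proof}

\section{Successive decoding of unitaries}
\label{app:poly}

Consider lists of $N$ unitaries on $\mathbb C^n$. The tester may call each entry
once, in the listed order, and may skip an entry by supplying a dummy input. Let
$W_\gamma(N,n)$ be the sequential capacity of this class. For $n\geq2$ a power of
two, (W4) gives
\begin{equation}
 C_\gamma(2N\log_2n;2,n)\geq W_\gamma(N,n).
 \label{eq:stream}
\end{equation}
Words in the symbols $*,0,1$ are ordered lexicographically, with $*<0<1$.

\subsection{Three unitaries in twice the dimension}

\begin{lemma}[Encoding in space]
\label{lem:space}
Every family $(Y_\omega)_{\omega\in\{*,0,1\}^h}$ of unitaries on $\mathbb C^n$
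can be encoded in one unitary $U$ on $\mathbb C^{2^hn}$ with the following
property. If $\omega$ has $j$ stars, each of $Y_\omega$ and $Y_\omega^\dagger$ is
implemented exactly by a circuit with $2^j$ calls to $U$ or $U^\dagger$. The
circuit depends only on $\omega$ and the unitaries $Y_{\omega'}$ with
$\omega'<\omega$, and its ancillas end in a fixed state.
\end{lemma}

\begin{proof}
For $h=0$ take $U=Y$. For $h\geq1$, let $A_*,A_0,A_1$ encode the three
subfamilies determined by the first symbol. Put
\begin{equation}
 Q=\ket+\bra+\otimes I+\ket-\bra-\otimes A_*,\qquad
 U=Q\bigl(\ket0\bra0\otimes A_0+\ket1\bra1\otimes A_1\bigr).
\end{equation}
The second factor of $U$ commutes with $Z\otimes I$, so
\begin{equation}
 U(Z\otimes I)U^\dagger=Q(Z\otimes I)Q^\dagger
 =\ket-\bra+\otimes A_*+\ket+\bra-\otimes A_*^\dagger.
\end{equation}
With the extra qubit prepared in $\ket+$ or $\ket-$, two calls therefore
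implement $A_*$ or $A_*^\dagger$. This handles words beginning with a star.

If $\omega$ begins with $b\in\{0,1\}$, all words beginning with a star precede
it, so $Q$ is known. With the extra qubit in $\ket b$, the operators
$Q^\dagger U$ and $U^\dagger Q$ implement $A_b$ and $A_b^\dagger$ with one call.
Substituting into the circuits for $h-1$ completes the induction.
\end{proof}

\begin{proposition}[Multiplying capacity]
\label{prop:space}
For integers $0\leq j\leq h$,
\begin{equation}
 W_\gamma(2^{j+1}N,2^hn)\geq2^{h-j}\binom hj\,W_\gamma(N,n).
 \label{eq:space}
\end{equation}
\end{proposition}

\begin{proof}
Fix a $\gamma$-shattered tree for lists of length $N$, and fix a witness list for
each leaf. There are $2^{h-j}\binom hj$ words $\omega$ with exactly $j$ stars.
Concatenate one copy of the tree for each of them, in increasing order.

A complete path selects a witness $(Y_{\omega,s})_{s\leq N}$ for each such
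$\omega$. Set $Y_{\omega,s}=I$ for all other words, and let $U_s$ encode
$(Y_{\omega,s})_\omega$ by Lemma~\ref{lem:space}. The new list consists of $2^j$
copies of the pair $(U_s,U_s^\dagger)$ for each of $s=1,\ldots,N$ in turn.

At a node in the copy for $\omega$, the preceding branches determine every
$Y_{\omega',s}$ with $\omega'<\omega$. The tester can thus use the $s$th group of
pairs to implement one call to $Y_{\omega,s}$, and run the original tester with
these calls. Its response is unchanged, so the new list realizes the whole path.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}(a)]
The qubit gates $I$ and $X$ show that $W_1(1,2)\geq1$.
Equations~\eqref{eq:stream} and~\eqref{eq:space} give
\[
 C_1\bigl(2^{j+2}(h+1);2,2^{h+1}\bigr)\geq2^{h-j}\binom hj.
\]
Take $h=\lfloor\log_2r\rfloor-1$ and the largest $j$ with
$2^{j+2}(h+1)\leq r^\kappa$. Then $j/h\to\kappa$, and the estimate
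\begin{equation}
 \binom hj\geq\frac{2^{h\,h_2(j/h)}}{h+1}
 \label{eq:binom}
\end{equation}
proves Eq.~\eqref{eq:polya}.
\end{proof}

\subsection{Reading small entries with parallel calls}

The following columns are chosen successively, as in Ref.~\cite{wang}. The
decoder used there makes a long chain of calls. We need one with only four
rounds.

\begin{lemma}[Four-round column decoder]
\label{lem:columns}
Let $q\geq1$ be an integer and $m=4q^2$. There is a family of unitaries $Y$ on
$\mathbb C^{2m}$ that $\frac12$-shatters a tree of depth $m^2$. Each tester has
four rounds, and each round applies $Y$ to $q$ registers or $Y^\dagger$ to $q$
registers.
\end{lemma}

\begin{proof}
Index the family by signs $\epsilon_{cp}$ with $1\leq c,p\leq m$. Given the first
$c-1$ columns, choose by a fixed rule real orthonormal vectors $e_0,\ldots,e_m$
orthogonal to them. This is possible because $c+m\leq2m$. Put
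\[
 \psi=m^{-1/2}\sum_{p=1}^m\epsilon_{cp}e_p,\qquad
 Y\ket c=(e_0-\psi)/\sqrt2,
\]
and complete the $m$ columns to an orthogonal matrix. Query the signs in
increasing order of $c$, so that the tester for $\epsilon_{cp}$ knows $e_0$ and
$e=e_p$.

Write $S_a=I-2\ket a\bra a$ and
$x=\langle e|\psi\rangle=\epsilon_{cp}/(2q)$. The reflection $R=YS_cY^\dagger$
uses two calls and maps $e$ to $u=e+x(e_0-\psi)$. Thus
$\langle e_0|u\rangle=x$ and $\langle e|u\rangle=1-x^2$. Let
$G=S_eRS_eR=S_eS_u$ and $v=(e_0+\ii e)/\sqrt2$. The vector $v'=S_ev$ is
orthogonal to $v$, so
\begin{equation}
 \zeta:=\langle v|G|v\rangle=-2\langle v'|u\rangle\langle u|v\rangle
 =(1-x^2-\ii x)^2.
\end{equation}

Prepare a control qubit in $\ket+$ and $q$ registers in $v$. Run the circuit for
$G$ on all registers, with only the known gates $S_e$ controlled. As $R^2=I$,
this implements controlled $G^{\otimes q}$ in four rounds. Accept on the
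projection of the control onto $(\ket0-\ii\ket1)/\sqrt2$. The acceptance
probability is
\[
 \frac{1-\operatorname{Im}\zeta^q}2=\frac{1+\epsilon_{cp}\,\lambda\sin\theta}2,
 \qquad \lambda=(1-x^2+x^4)^q,\quad
 \theta=2q\arctan\frac{|x|}{1-x^2}.
\]
Here $\lambda\geq1-qx^2\geq3/4$. For $0\leq y\leq1/2$ we have
$\tan y\leq y/(1-y^2)\leq4y/3$, which gives $1\leq\theta\leq4/3$. Hence
$\lambda\sin\theta>1/2$, and the threshold $1/2$ has the required margin.
\end{proof}

\subsection{Sharing time slots}

\begin{lemma}[Encoding in time]
\label{lem:time}
Every family $(Y_\sigma)_{\sigma\in\{*,0\}^\ell}$ of unitaries can be encoded in
unitaries $(U_s)_{s\in\{0,1\}^\ell}$ of the same dimension with the following
property. If $\sigma$ has $i$ stars, then $\{0,1\}^\ell$ has a partition into
$2^{\ell-i}$ sets of size $2^i$. For each of these sets, $Y_\sigma$ is a product
containing exactly one factor $U_s$ or $U_s^\dagger$ for every $s$ in the set.
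The partition, the form of the product and its other factors depend only on
$\sigma$ and the $Y_{\sigma'}$ with $\sigma'<\sigma$.
\end{lemma}

\begin{proof}
The case $\ell=0$ is trivial. For $\ell\geq1$, let $(B_s)$ and $(A_s)$ encode the
subfamilies with first symbol $*$ and $0$, respectively, and put
\[
 U_{0s}=A_s,\qquad U_{1s}=B_sA_s.
\]
If $\sigma$ begins with a star, substitute $B_s=U_{1s}U_{0s}^\dagger$ into the
products for $\ell-1$. This doubles the size of each set. Otherwise all $B_s$ are
known, and we may substitute either $A_s=U_{0s}$ throughout or
$A_s=B_s^\dagger U_{1s}$ throughout. This doubles the number of sets.
\end{proof}

\begin{proposition}[Capacity of shared slots]
\label{prop:time}
For integers $0\leq i\leq\ell$,
\begin{equation}
 W_{1/2}\bigl(2^{\ell+i+4},2^{2\ell+3}\bigr)\geq2^{4\ell+4}\binom\ell i.
 \label{eq:time}
\end{equation}
\end{proposition}

\begin{proof}
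Use Lemma~\ref{lem:columns} with $q=2^\ell$. Concatenate one copy of its tree,
of depth $2^{4\ell+4}$, for each word $\sigma\in\{*,0\}^\ell$ with exactly $i$
stars, in increasing order. A complete path selects a unitary $Y_\sigma$ for each
of them. Set the other $Y_\sigma$ equal to $I$ and encode the family by
Lemma~\ref{lem:time}.

A \emph{sweep} lists every $U_s$ and every $U_s^\dagger$ once. A \emph{stage}
consists of $2^{i+1}$ sweeps. The witness list consists of four stages and has
length $2^{\ell+i+4}$.

At a node for $\sigma$, the tester knows all earlier $Y_{\sigma'}$. It suffices to
show that one stage lets it apply $Y_\sigma$ to $q$ registers. Assign $2^i$
registers, numbered $p=0,\ldots,2^i-1$, to each of the $2^{\ell-i}$ sets. Each
register undergoes the product belonging to its set. Register $p$ receives the
$b$th unknown factor, in order of application, during sweep $p+b<2^{i+1}$.

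In a given sweep, two registers of one set are at different positions of the
product, and so need different indices $s$. Registers of different sets also need
different indices. No slot is therefore requested twice. The adjoint products
give $Y_\sigma^\dagger$ in the same way. The four stages thus reproduce the four
rounds of Lemma~\ref{lem:columns} exactly.
\end{proof}

\subsection{Choice of parameters}

\begin{proof}[Proof of Theorem~\ref{thm:poly}(b)]
Combine Eqs.~\eqref{eq:space} and~\eqref{eq:time} with $\ell=5i$ and $h=9j$.
By Eq.~\eqref{eq:binom} and $9/4>\sqrt5$,
\begin{align}
 W_{1/2}\bigl(2^{6i+j+5},2^{10i+9j+3}\bigr)
 &\geq2^{20i+8j}\binom{5i}i\binom{9j}j\notag\\
 &\geq\frac{4^{6i+j}\,5^{5i}\,(9/4)^{9j}}{(5i+1)(9j+1)}
 \geq\frac{4^{6i+j}\,2^{\beta(10i+9j)}}{(5i+1)(9j+1)}.
 \label{eq:combined}
\end{align}

Suppose first that $r^{1/9}\leq K\leq r^{3/5}$, and write $\rho=\log_2r$ and
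$\tau=\log_2K$. The equations $10i_0+9j_0=\rho$ and $6i_0+j_0=\tau$ have the
nonnegative solution
\[
 i_0=\frac{9\tau-\rho}{44},\qquad j_0=\frac{6\rho-10\tau}{44}.
\]
Put $\eta=1-(6+\log_2\rho)/\tau$, which is positive for large $r$, and take
$i=\lfloor\eta i_0\rfloor$ and $j=\lfloor\eta j_0\rfloor$. Since
$1\leq\rho/\tau\leq9$,
\begin{align*}
 \tau-\log_2\rho-13&\leq6i+j\leq\tau-\log_2\rho-6,\\
 \rho-9\log_2\rho-73&\leq10i+9j\leq\rho-3.
\end{align*}
The upper estimates show that the streamed list in Eq.~\eqref{eq:stream} uses
memory at most $r$ and at most $K$ transitions. The lower estimates show that
Eq.~\eqref{eq:combined} is $\Omega(K^2r^\beta/\rho^{4+9\beta})$. As
$4+9\beta<15$, this proves Eq.~\eqref{eq:polyb} in the stated range.
For $K>r^{3/5}$, apply Eq.~\eqref{eq:concat} with $T=\lfloor r^{3/5}\rfloor$.
\end{proof}

\end{document}
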